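\documentclass[a4paper,conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Max-Weight Scheduling with Large and Small Updates: A Short Proof of a Corrected Age of Information Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A status update may consist of a few packets or of many, and the Age of Information (AoI) drops only when its last packet arrives. For networks with such updates and unreliable channels, Zhao, Tripathi, and Kadota proposed a Max-Weight policy and stated the optimality ratio $6+\sqrt{\Psi}/(NL_B)$, where $N$ is the number of sources, $L_B$ is a lower bound on the AoI, and $\Psi$ is explicit. We show that this guarantee needs a correction, and we give a short proof of a corrected one. First, when all updates have at least two packets and the debt parameter $V$ is small, we prove the ratio $6+\Phi/(NL_B)$, with $\Phi$ explicit, for the drift-minimizing form of their policy. The proof counts along sample paths and needs no stability, throughput, or ergodicity argument. Second, we prove the ratio $4$ in every network, for small $V$, when the policy is modified to use its first-packet weight for all packets. Third, under the assumptions of the first result, we recover the stated ratio in symmetric networks and in an explicit class of non-symmetric ones. Finally, we prove that the stated ratio is false in general, using two sources of which one has an extremely unreliable channel.
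\end{abstract}

\section{Introduction}

Monitoring and control systems need recent information, and the Age of Information (AoI) is a standard measure of how recent it is~\cite{survey}. Such systems often carry short sensor readings and long images over the same channel. A scheduler then spends many slots on packets that bring no immediate reduction of AoI.

In this paper, we revisit the network of Zhao, Tripathi, and Kadota~\cite{ZTK}, in which source $i$ sends updates of $L_i$ packets to a base station (BS) over a channel of reliability $p_i$. Their main theorem~\cite[Theorem~9]{ZTK} bounds the AoI of a Max-Weight policy. Its argument occupies five appendices and uses a quadratic drift bound, a throughput lemma, two comparison lemmas for the weights, and an ergodicity assumption. Our aim is a shorter route.

\emph{The theorem cannot be proved in its stated generality, because it is false for some networks.} To see why informally, take two sources with $L_1=L_2=2$, a tiny reliability $p_1=p$, and $p_2=1$. The policy gives last packets a quadratic weight and all other packets a linear weight. Once source~1 delivers a first packet, it tends to hold the channel for about $1/p$ slots while source~2 waits. For suitable priorities, the resulting AoI is of order $1/p$, whereas the stated bound is of order $p^{-3/4}$. Either the bound or the policy must change, and one argument handles both repairs.

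\noindent\textbf{Main Contributions.} The upper bounds below assume that the debt parameter $V$ lies below an explicit threshold. They concern the drift-minimizing form of the policy, specified in Sec.~\ref{sec:mw}.
\begin{itemize}
\item For the \emph{policy of~\cite{ZTK}} and all $L_i\ge2$, we prove the ratio $6+\Phi/(NL_B)$, where $\Phi$ replaces $\sqrt\Psi$ (Theorem~\ref{thm:mw}). The idea is to use the scheduling rule only in slots where the winning weight is linear. These weights are controlled by the gaps between updates, and the gaps add up to the time horizon.
\item For the \emph{modified policy} that always uses the first-packet weight, we prove the ratio $4$ in every network, including those with $L_i=1$ (Theorem~\ref{thm:lin}). This is below the ratio stated in~\cite{ZTK}.
\item For all $L_i\ge2$, we recover the \emph{stated ratio} for the unmodified policy in symmetric networks, and in networks with all $p_i\ge1/2$ and a large enough mean update length (Corollary~\ref{cor:stated}).
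\item We prove that the stated ratio \emph{fails} in the two-source example when $p\le10^{-12}$, and that the corrected bound has the right order there (Proposition~\ref{prop:counter}).
\end{itemize}
We give no bound for the unmodified policy when some $L_i=1$.

\noindent\textbf{Related Work.} Max-Weight policies for single-packet updates are analyzed in~\cite{K18,K19,KM}. Updates that span several slots are studied in~\cite{ZS,ZTK,ZTK2,KTB,MKS,RNT}. Closest to this paper are~\cite{ZTK,K19,KM}.

In~\cite{ZTK}, Zhao \emph{et al.} introduce the model, the lower bound, and the policy used here. They also give a randomized policy with ratio below $3$, which our counterexample does not concern. A later revision~\cite{ZTK2} shifts the system time by one slot and rescales the debt term; our statements refer to~\cite{ZTK}. In~\cite{K19}, Kadota \emph{et al.} combine AoI with the throughput debt of Hou \emph{et al.}~\cite{HBK}. We borrow two standard devices from that work and from~\cite{Neely}: comparing the largest weight with a fixed average of the weights, and telescoping the squared debts. In~\cite{KM}, Kadota and Modiano analyze weights that are linear in the age, and Theorem~\ref{thm:lin} is a multi-packet analogue. Our auxiliary process $a_i(t)$ is a version of the age of served information of Sun \emph{et al.}~\cite{SUK}.

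Among recent works, Kang \emph{et al.}~\cite{KTB} and Mukherjee \emph{et al.}~\cite{MKS} schedule whole updates without switching. Rajagopalan \emph{et al.}~\cite{RNT} bound a Max-Weight policy that acts on frames over reliable channels. The policies studied here may switch sources after any slot.

Sec.~\ref{sec:model} fixes the model, and Sec.~\ref{sec:lb} gives the sample-path estimates and the lower bound. Sec.~\ref{sec:mw} presents the two guarantees, and Sec.~\ref{sec:compare} compares them with the stated one. The appendices contain complete proofs, which use no result of~\cite{ZTK}.

\section{Network Model}\label{sec:model}

We follow~\cite{ZTK}. There are $N$ sources, and source $i$ has priority $\alpha_i>0$, reliability $p_i\in(0,1]$, and update length $L_i\ge1$.

\noindent\textbf{Packet Transmission Process.} In each slot $t=1,2,\ldots$, the BS selects at most one source, and $u_i(t)$ indicates that it selects $i$. The channel states $c_i(t)$ are independent Bernoulli$(p_i)$ variables, unknown to the BS when it decides. A packet is delivered when $d_i(t):=u_i(t)c_i(t)=1$. Hence, for bounded $Y$ determined by the history before slot $t$,
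\begin{equation}\label{eq:indep}
\E[d_i(t)Y]=p_i\,\E[u_i(t)Y].
\end{equation}

\noindent\textbf{Remaining Update Length.} Source $i$ has $\ell_i(t)\in\{1,\ldots,L_i\}$ packets left at the beginning of slot $t$. It \emph{completes} an update if $d_i(t)=\ell_i(t)=1$, and then $\ell_i(t+1)=L_i$. Otherwise, $\ell_i(t+1)=\ell_i(t)-d_i(t)$.

\noindent\textbf{System Time.} An update is refreshed until its first packet is delivered. Accordingly, $z_i(t+1)=1$ if $\ell_i(t+1)=L_i$, and $z_i(t+1)=z_i(t)+1$ otherwise.

\noindent\textbf{Age of Information.} We have $h_i(t+1)=z_i(t)+1$ after a completion, and $h_i(t+1)=h_i(t)+1$ otherwise. Initially, $h_i(1)=1$, $z_i(1)=0$, and $\ell_i(1)=L_i$. The Expected Weighted Sum AoI of a non-anticipative policy $\pi$ is
\begin{equation}
\E[J^\pi]=\limsup_{T\to\infty}\frac1{TN}\sum_{t=1}^T\sum_{i=1}^N\alpha_i\E[h_i(t)].
\end{equation}
Our lower bounds also hold with $\liminf$.

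\noindent\textbf{Notation.} Define
\begin{gather*}
A=\sum_i\alpha_i,\qquad M=\sum_i\frac{L_i}{p_i},\\
\Lambda=\Bigl(\sum_i\sqrt{\frac{\alpha_iL_i}{p_i}}\Bigr)^2,\qquad
q_i=\sqrt{\frac{\alpha_iL_ip_i}{\Lambda}}.
\end{gather*}
Here $q_i$ is the throughput $q_i^{L_B}$ of~\cite{ZTK}, and $\sum_iq_i/p_i=1$. By Cauchy--Schwarz, $\kappa:=AM/\Lambda\ge1$. In estimates over a horizon $T$, a term $O(1)$ is bounded uniformly in $T$ and in the sample path.

\section{Lower Bound}\label{sec:lb}

In this section, we cut each sample path into cycles and use them to derive two estimates and the lower bound. We fix a source and drop its index.

\noindent\textbf{Starts and Cycles.} A \emph{start} is a slot in which the first packet of an update is delivered. Let $s_1<s_2<\cdots$ be the starts, with $s_0=0$, and with $s_m=\infty$ if there is no $m$th start. \emph{Cycle} $m$ consists of the slots $s_m<t\le s_{m+1}$, and in it we put
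\[
a(t)=t-s_m .
\]
Let $K$ be the number of starts up to slot $T$. Put $X_m=\min\{s_{m+1},T\}-s_m$ for $0\le m\le K$, and $X_{-1}=0$. Consecutive starts are at least $L$ slots apart, so
\begin{equation}\label{eq:total}
\sum_{m=0}^KX_m=T,\qquad K\le \frac TL+1.
\end{equation}

Update $m$ has time stamp $g_m=s_m-1$, except that $g_m=s_m$ when $s_m\le1$. In cycle $m$, we have $h=t-g_m$ if $\ell=L$. If $\ell<L$, then $z=t-g_m$ and $h=t-g_{m-1}$. Therefore, in every slot $t\le T$ of cycle $m$,
\begin{equation}\label{eq:cycle}
\begin{aligned}
&a\le h\le a+1 &&\text{if }\ell=L,\\
&a\le z\le a+1 &&\text{if }\ell<L,\\
&h\le a+1+X_{m-1} &&\text{always},\\
&a+\ell\le X_m &&\text{if }\ell<L\text{ and }m<K.
\end{aligned}
\end{equation}
The last line holds because the remaining $\ell$ packets precede the next start.

\begin{proposition}\label{prop:path}
For every policy, source, and sample path,
\begin{equation}\label{eq:path}
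\sum_{t=1}^Th(t)\le3\sum_{t=1}^Ta(t),\quad
\sum_{t=1}^Td(t)h(t)\le L(2T+1).
\end{equation}
\end{proposition}
\begin{proof}
Both bounds follow by summing~\eqref{eq:cycle} over the cycles. See Appendix~\ref{app:path}.
\end{proof}

The next bound is due to~\cite{ZTK}. We include a proof for completeness.\footnote{Theorem~3 of~\cite{ZTK} prints $A$ where its derivation gives $A/N$. Using $A/N$ only strengthens our upper bounds, and Proposition~\ref{prop:counter} holds with either value.}

\begin{theorem}\label{thm:lb}
Every non-anticipative policy $\pi$ satisfies
\begin{equation}
\E[J^\pi]\ge L_B:=\frac{\Lambda}{2N}+\frac AN .
\end{equation}
\end{theorem}
\begin{proof}
The channel limits the number of cycles, and convexity turns this limit into a bound on the AoI. See Appendix~\ref{app:lb}.
\end{proof}

We say that $\pi$ has \emph{optimality ratio} $\rho$ if $\E[J^\pi]\le\rho L_B$.

\section{Max-Weight Policy}\label{sec:mw}

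In this section, we recall the policy and the guarantee of~\cite{ZTK}, and then give the two repairs.

\noindent\textbf{Throughput Debt.} Let $\bar q_i=q_i-\epsilon$, where $0\le\epsilon<\min_iq_i$. The debt satisfies $x_i(1)=0$ and $x_i(t+1)=x_i(t)+\bar q_i-d_i(t)$. We write $x^+=\max\{x,0\}$.

\noindent\textbf{Weights.} The constants of~\cite[Theorem~9]{ZTK} are $\beta_i=\alpha_i/q_i$ and $\gamma_i=r_i\beta_i$, where $r_i=1/\sqrt{p_i}$. Note that $\sum_i\beta_iL_i=\Lambda$. The weight of source $i$ is
\begin{equation}\label{eq:C}
C_i(t)=\beta_iw_i(t)+Vx_i^+(t),
\end{equation}
where, for $L_i\ge2$ and with $i$ and $t$ omitted,
\begin{equation}\label{eq:w}
w=\begin{cases}
2h-1, & \ell=L,\\
r(2z+2\ell-1), & 1<\ell<L,\\
h^2-2hz+r[(z+2)^2-(L+1)^2], & \ell=1.
\end{cases}
\end{equation}

\noindent\textbf{Max-Weight policy.} In every slot, MW selects a source that maximizes $p_iC_i(t)$. Ties may be resolved in any non-anticipative way.

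The text of~\cite{ZTK} varies in three details:
\begin{enumerate}
\item[(a)] Its drift bound and Appendix~H maximize $p_iC_i$, while its Sec.~V maximizes $C_i$.
\item[(b)] Its Appendix~G uses~\eqref{eq:w}, while its Sec.~V also adds the middle expression when $\ell=L$.
\item[(c)] Its theorem has $\beta_i=\alpha_i/q_i$, while its Appendix~G substitutes $\alpha_iL_i/\bar q_i$.
\end{enumerate}
Our upper bounds take the first option in each case. Our counterexample covers all eight combinations.

\noindent\textbf{Stated Guarantee.} Theorem~9 of~\cite{ZTK} asserts that, for small $V>0$ and $\epsilon\to0$,
\begin{equation}\label{eq:stated}
\E[J^{MW}]\le\Bigl(6+\frac{\sqrt\Psi}{NL_B}\Bigr)L_B,
\end{equation}
where, with $P_i=L_i/\bar q_i$,
\begin{multline}\label{eq:Psi}
\Psi=A\sum_i\alpha_ir_i\Bigl[(5\sqrt{p_i}+2)P_i^2\\
+(2L_i-1-\sqrt{p_i})P_i-\tfrac12L_i^2+4L_i+12\Bigr].
\end{multline}

Our main result keeps the policy and the leading constant, and replaces $\sqrt\Psi$.

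\begin{theorem}\label{thm:mw}
Suppose that $L_i\ge2$ for all $i$, that $0\le V\le A/M$, and that $0\le\epsilon<\min_iq_i$. Then MW has optimality ratio
\begin{equation}
\rho^{MW}=6+\frac{\Phi}{NL_B},\qquad \Phi=\min\{\Phi_1,\Phi_2\},
\end{equation}
where
\begin{align}
\Phi_1&=3\sum_i\Bigl[\frac{\beta_i}2+\frac{A(L_i-1)}{p_i}\Bigr],\\
\Phi_2&=3\sum_i\Bigl[(\gamma_i-\beta_i)L_i+\frac{\gamma_i}2+\frac A{p_i}\Bigr].
\end{align}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:path}, it suffices to bound $\sum_j\alpha_ja_j(t)$. Up to debt terms that telescope, the winning weight controls this sum. The sum grows by at most $A$ per slot, so at any delivery we may look back to a packet of the same update whose weight was linear. These linear weights are then added using~\eqref{eq:total}. The full argument is in Appendix~\ref{app:mw}.
\end{proof}

\begin{remark}
Since $\Phi_1\le\frac34\Lambda+3AM$ and $NL_B\ge\Lambda/2$, Theorem~\ref{thm:mw} gives $\rho^{MW}\le7.5+6\kappa$. This is bounded independently of $N$ when the values $\alpha_i$ and $L_i/p_i$ lie in fixed compact subsets of $(0,\infty)$. Thus, for $L_i\ge2$, the qualitative conclusion of~\cite{ZTK} stands.
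\end{remark}

\noindent\textbf{Linear Max-Weight policy.} Let LMW be the policy obtained from MW by setting $w_i=2h_i-1$ for every value of $\ell_i$.

\begin{theorem}\label{thm:lin}
In every network, if $0\le V\le7A$ and $0\le\epsilon<\min_iq_i$, then $\E[J^{LMW}]\le4L_B$. In particular, LMW satisfies the bound in~\eqref{eq:stated}.
\end{theorem}
\begin{proof}
All weights are now linear, so there is no need to look back, and the second bound in~\eqref{eq:path} adds them up. See Appendix~\ref{app:lin}.
\end{proof}

\section{Comparison with the Stated Guarantee}\label{sec:compare}

We first give networks in which~\eqref{eq:stated} holds as written, and then a network in which it fails. Let $\bar L=M/\sum_ip_i^{-1}$ be the mean update length, weighted by $1/p_i$.

\begin{corollary}\label{cor:stated}
Under the assumptions of Theorem~\ref{thm:mw}, inequality~\eqref{eq:stated} holds in each of the following cases:
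\begin{enumerate}
\item[(i)] all sources have the same $\alpha_i$, $p_i$, and $L_i$;
\item[(ii)] $p_i\ge1/2$ for all $i$, and $\bar L\ge9\sqrt\kappa$.
\end{enumerate}
\end{corollary}
\begin{proof}
In both cases $\Phi\le\sqrt\Psi$. See Appendix~\ref{app:cor}.
\end{proof}

For example, one experiment in~\cite{ZTK} has five sources with $(\alpha_i,L_i)=(5,2)$, five with $(\alpha_i,L_i)=(1,50)$, and a common reliability $p$. There $\kappa<3$ and $\bar L=26$, so case~(ii) applies for $p\ge1/2$.

\begin{proposition}\label{prop:counter}
Let $N=2$, $L_1=L_2=2$, $\alpha_1=p_1=p\le10^{-6}$, and $\alpha_2=p_2=1$. For all $0\le V\le2$ and $0\le\epsilon\le p/4$, and for every choice in (a)--(c),
\begin{equation}
\E[J^{MW}]\ge\frac1{128\,p},\qquad 6L_B+\frac{\sqrt\Psi}N\le24+\frac6{p^{3/4}}.
\end{equation}
Hence~\eqref{eq:stated} is false whenever $p\le10^{-12}$.
\end{proposition}
\begin{proof}
Source~1 starts updates at rate at least $p/32$. At a rate of at least $p/64$, a start is followed by a period of mean length $1/p$ in which source~2 is never selected. See Appendix~\ref{app:counter}.
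\end{proof}

\begin{remark}
In this network, $\Phi_1=6+3(1+p)^2/p$ and $A/M=p/2$. For $V\le p/2$, Theorem~\ref{thm:mw} therefore gives the correct order $1/p$. The argument of~\cite{ZTK} has a gap in the first inequality of Step~5 of its Appendix~G. There the quadratic terms of $\E[C_i(t)]$ are averaged over all slots, although they occur in $C_i(t)$ only when $\ell_i(t)=1$.
\end{remark}

\section{Conclusion}

We analyzed Max-Weight scheduling of multi-packet updates by counting over the gaps between first packets. The guarantee stated in~\cite{ZTK} fails in general, because a last packet on a poor channel can block the other sources. For small $V$, the counting argument gives a corrected guarantee when all $L_i\ge2$, and the ratio $4$ in every network once the weight is made linear. Two questions remain: how the unmodified policy performs when single-packet and multi-packet sources are mixed, and whether~\eqref{eq:stated} holds whenever all channels are sufficiently reliable.

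\onecolumn
\appendices

\section{Proof of Proposition~\ref{prop:path}}\label{app:path}

The third line of~\eqref{eq:cycle} and the inequality $2X_{m-1}X_m\le X_{m-1}^2+X_m^2$ give
\[
\sum_{t=1}^T\bigl(h(t)-a(t)\bigr)\le\sum_{m=0}^KX_m(1+X_{m-1})\le\sum_{m=0}^KX_m(1+X_m)=2\sum_{t=1}^Ta(t).
\]
This is the first bound. By~\eqref{eq:cycle}, each packet of update $m<K$ is delivered in a slot with $h\le X_{m-1}+X_m$. Each packet of update $K$ delivered by slot $T$ has $h\le X_{K-1}+X_K+1$. An update has $L$ packets, so~\eqref{eq:total} gives the second bound. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

Cut the slots $3,\ldots,T$ after each start of source $i$. This leaves at most $K_i+1$ intervals, and on each of them the successive values of $h_i$ are at least $2,3,4,\ldots$. An interval of length $y$ thus contributes at least $y^2/2+y$. With $k_i=\E[K_i]+1$, the Cauchy--Schwarz and Jensen inequalities give
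\[
\sum_{t=1}^T\E[h_i(t)]\ge\frac{(T-2)^2}{2k_i}+T-2 .
\]
Source $i$ delivers at least $L_i(K_i-1)$ packets, so~\eqref{eq:indep} yields $\sum_iL_ik_i/p_i\le T+2M$. By Cauchy--Schwarz, $\sum_i\alpha_i/k_i\ge\Lambda/(T+2M)$. Multiply the display by $\alpha_i/(TN)$, sum over $i$, and let $T\to\infty$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:mw}}\label{app:mw}

\noindent\textbf{Step 1: Removing the debts.}
Put $R_i(t)=p_ix_i^+(t)-\sum_jq_jx_j^+(t)$. If source $i$ is selected in slot $s$, then $p_iC_i(s)$ is at least the average of the values $p_jC_j(s)$ with coefficients $q_j/p_j$. Since $q_j\beta_j=\alpha_j$, this says that
\begin{equation}\label{eq:avg}
\sum_j\alpha_jw_j(s)\le p_i\beta_iw_i(s)+VR_i(s).
\end{equation}

\begin{lemma}\label{lem:debt}
Consider a policy that never idles. Let $F(t)$ and $G_i(t)$ be bounded for each $t$ and determined by the history before slot $t$. If $F(t)\le p_iG_i(t)+VR_i(t)$ whenever $d_i(t)=1$, then
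\[
\E\sum_{t=1}^TF(t)\le\E\sum_i\sum_{t=1}^Td_i(t)G_i(t)+VT .
\]
\end{lemma}
\begin{proof}
Multiply the hypothesis by $d_i(t)/p_i$, sum over $i$, and take expectations. By~\eqref{eq:indep} and $\sum_iu_i(t)=1$,
\[
\E[F(t)]\le\E\sum_id_i(t)G_i(t)+V\,\E\sum_i\bigl(d_i(t)-q_i\bigr)x_i^+(t).
\]
We have $\bar q_i\le q_i$, $x_i^+(t+1)^2\le\bigl(x_i^+(t)+\bar q_i-d_i(t)\bigr)^2$, and $\sum_i(\bar q_i-d_i(t))^2\le2$. Hence
\[
\sum_i\bigl(d_i(t)-q_i\bigr)x_i^+(t)\le1+\frac12\sum_i\bigl[x_i^+(t)^2-x_i^+(t+1)^2\bigr].
\]
Since $x_i(1)=0$, the right side sums over $t\le T$ to at most $T$.
\end{proof}

\noindent\textbf{Step 2: The weights dominate $2a-1$, up to a bounded total error.}
Fix a source. If $\ell>1$, then $w\ge2a-1$ by~\eqref{eq:cycle} and $r\ge1$. If $\ell=1$, then $z\ge a\ge L-1$, so the bracket in~\eqref{eq:w} is nonnegative. Replacing $r$ by $1$ gives
\begin{equation}\label{eq:last}
w-(2a-1)\ge(h-z)^2+2a+5-(L+1)^2 .
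\end{equation}
In cycles $m\ge3$ we have $h-z=s_m-s_{m-1}\ge L$, so the right side is positive. In cycles $1$ and $2$ it is at least $-(L+1)^2$, and it is negative only while $a<(L+1)^2$. Therefore
\[
e(t):=\sum_j\alpha_j\bigl(2a_j(t)-1-w_j(t)\bigr)^+\qquad\text{satisfies}\qquad\sum_{t=1}^Te(t)=O(1).
\]

\noindent\textbf{Step 3: Looking back to a reference slot.}
Let $F(t)=\sum_j\alpha_j(2a_j(t)-1)$. To each slot $t$ with $d_i(t)=1$ we will assign a \emph{reference slot} $s=s(t)\le t$, in which a packet of the same update was delivered. In one slot, $F$ grows by at most $2A$ and $R_i$ changes by at most $2$. So~\eqref{eq:avg} gives
\[
F(t)\le p_i\beta_iw_i(s)+e(s)+2(A+V)(t-s)+VR_i(t).
\]
Suppose that, for constants $\omega_i$ and $\delta_i\le L_i$, every sample path satisfies
\begin{equation}\label{eq:count}
\sum_{t\le T:\,d_i(t)=1}w_i(s(t))\le\omega_iT+O(1),\qquad
\sum_{t\le T:\,d_i(t)=1}\bigl(t-s(t)\bigr)\le\delta_iT .
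\end{equation}
Each slot is a reference at most $\max_iL_i$ times, so the terms $e(s)$ contribute $O(1)$. Lemma~\ref{lem:debt} then yields
\[
\E\sum_{t=1}^TF(t)\le\Bigl[\sum_i\beta_i\omega_i+2(A+V)\sum_i\frac{\delta_i}{p_i}+V\Bigr]T+O(1).
\]
By Proposition~\ref{prop:path}, $\sum_{t\le T}\sum_j\alpha_jh_j(t)\le\frac32\sum_{t\le T}(F(t)+A)$. Also $\frac32A+3VM+\frac32V\le6A$, because $V\le A/M\le A$. Thus
\begin{equation}\label{eq:master}
N\,\E[J^{MW}]\le\frac32\sum_i\beta_i\omega_i+3A\sum_i\frac{\delta_i}{p_i}+6A .
\end{equation}

\noindent\textbf{Step 4: Counting.}
We verify~\eqref{eq:count} for two choices of reference. Recall that $6NL_B=3\sum_i\beta_iL_i+6A$.

\emph{First choice: every packet refers to the first packet of its update.} For update $m$, the reference weight is at most $2X_{m-1}+1$ by~\eqref{eq:cycle}. By~\eqref{eq:total}, these bounds sum over $m$ to at most $(2+1/L_i)T+1$. Each is used at most $L_i$ times, so we may take $\omega_i=2L_i+1$. For each of the $L_i-1$ later positions in an update, the intervals $(s,t]$ of different updates are disjoint. So we may take $\delta_i=L_i-1$. The right side of~\eqref{eq:master} is then $6NL_B+\Phi_1$.

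\emph{Second choice: a last packet refers to the preceding packet, and every other packet refers to itself.} All intervals $(s,t]$ of source $i$ are now disjoint, so we may take $\delta_i=1$. By~\eqref{eq:cycle}, a packet of update $m$ with $1<\ell_i<L_i$ has $w_i\le r_i(2X_m+1)$, with an extra $2r_iL_i$ if $m=K_i$. First packets are bounded as before. For each of the $L_i$ positions, the reference weights therefore sum to at most $r_i(2+1/L_i)T+O(1)$. So we may take $\omega_i=r_i(2L_i+1)$. The right side of~\eqref{eq:master} is then $6NL_B+\Phi_2$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lin}}\label{app:lin}

Inequality~\eqref{eq:avg} holds for LMW with $w_j=2h_j-1$. Apply Lemma~\ref{lem:debt} with $F=\sum_j\alpha_j(2h_j-1)$ and $G_i=2\beta_ih_i$. The second bound in~\eqref{eq:path} gives $\E\sum_{t\le T}F(t)\le2\Lambda(2T+1)+VT$. Hence
\[
N\,\E[J^{LMW}]\le2\Lambda+\frac{A+V}2\le2\Lambda+4A=4NL_B .
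\]
\hfill$\square$

\section{Proof of Corollary~\ref{cor:stated}}\label{app:cor}

Since $P_i\ge L_i\ge2$, we have $(2L_i-1-\sqrt{p_i})P_i\ge L_i^2$, so the second line of~\eqref{eq:Psi} is positive. Moreover, $\alpha_iP_i^2\ge\alpha_iL_i^2/q_i^2=\Lambda L_i/p_i$. Therefore
\[
\Psi\ge A\Lambda\sum_i(5+2r_i)\frac{L_i}{p_i}\ge7\kappa\Lambda^2 .
\]

In case~(i), $\kappa=1$, so $\sqrt\Psi\ge\Lambda\sqrt{5+2r}$, while
\[
\frac{\Phi_1}\Lambda=3-\frac3{2L},\qquad\frac{\Phi_2}\Lambda=3(r-1)+\frac{3r+6}{2L}.
\]
If $r\ge2$, then $\Phi_1\le3\Lambda\le\sqrt\Psi$. If $1\le r\le2$, then $\Phi\le\frac45\Phi_1+\frac15\Phi_2\le\frac{3r+9}5\Lambda$. The inequality $\frac{3r+9}5\le\sqrt{5+2r}$ holds at $r=1$ and $r=2$, and hence between them by concavity.

In case~(ii), $r_i\le\sqrt2$, $\sum_i\beta_i\le\Lambda/2$, and $\kappa\ge1$. Thus
\[
\frac{\Phi_2}\Lambda\le3(\sqrt2-1)+\frac{3\sqrt2}4+\frac{3\kappa}{\bar L}\le2.304+\frac{\sqrt\kappa}3\le\sqrt{7\kappa}.
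\]
\hfill$\square$

\section{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

Here $\Lambda=8$, $q_1=p/2$, $q_2=1/2$, $r_2=1$, and $r:=r_1\ge1000$. Both options in~(c) give $\beta_1\ge\beta_2\ge2$. After division by $\beta_2$, every variant of MW selects a source with the larger of the indices
\[
I_1=\theta\,(w_1+v_1x_1^+),\qquad I_2=w_2+v_2x_2^+ ,
\]
where $\theta\ge p$ and $v_i=V/\beta_i\in[0,1]$ are constants. The second option in~(b) adds $r_i(2z_i+3)\le5r_i$ to $w_i$ when $\ell_i=2$. In every variant, Step~2 of Appendix~\ref{app:mw} gives $w_1\ge2a_1-10$.

Let $K$ be the number of starts of source~1 up to slot $T$. For any $c>0$, at most $c(K+1)$ slots $t\le T$ have $a_1(t)\le c$.

\medskip\noindent\textbf{Step 1: Source 1 starts often.}
Let $U$ be the number of slots up to $T$ in which source~1 is selected. Let $\tau$ be the last slot up to $T$ with $x_2(\tau)>0$, or $\tau=1$ if there is none. Since $p_2=1$ and $\bar q_2\le1/2$, source~1 is selected in at least half of the slots before $\tau$.

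Split the slots $\tau+1,\ldots,T$ into blocks of four, leaving at most three slots over. Consider a block in which only source~2 is selected. It contains two starts $t-2$ and $t$ of source~2. Then $h_2(t)\le3$ and $x_2^+(t)=0$, so $I_1(t)\le I_2(t)\le10$. It follows that $w_1(t)\le10/p$, and hence $a_1(t)\le5/p+5\le6/p$. There are thus at most $6(K+1)/p$ such blocks, and
\[
T\le4U+\frac{24(K+1)}p+4 .
\]
Source~1 delivers at most $2K$ packets, so $p\,\E[U]\le2\E[K]$ by~\eqref{eq:indep}. We conclude that $\E[K]\ge pT/32-1$.

\medskip\noindent\textbf{Step 2: Many starts are late.}
Call a start $s$ of source~1 \emph{late} if $a_1(s)>1/(2p)$. At most $(K+1)/(2p)$ slots up to $T$ have $a_1\le1/(2p)$. Given the past, each is a start with probability at most $p$. So the number $K'(T)$ of late starts up to $T$ satisfies
\[
\E[K'(T)]\ge\E[K]-\frac{\E[K]+1}2\ge\frac{pT}{64}-1 .
\]

\medskip\noindent\textbf{Step 3: After a late start, source 1 keeps the channel until it completes its update.}
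Let $s$ be a late start, so that $s\ge2$ and $H:=h_1(s)>1/(2p)$. We use induction on $n\ge1$. Suppose that source~1 was selected in slots $s,\ldots,s+n-1$ without completing its update. In slot $s+n$ it has $\ell_1=1$, $h_1=H+n$, and $z_1=n+1$. Hence
\begin{align*}
w_1(s+n)-w_1(s)&\ge(H-1)^2-(n+1)^2+r(n^2+6n)-(2H-1+5r)\\
&=(H^2-4H+1)+(r-1)n^2+\bigl[r(6n-5)-2n\bigr]\\
&\ge\tfrac14H^2+(r-1)n^2\;\ge\;Hn\sqrt{r-1}\;\ge\;15n/p .
\end{align*}
The last line uses $H\ge6$, $r\ge1000$, and the AM--GM inequality. Over these slots $x_1^+$ has fallen by at most $1$, so $I_1$ has grown by at least $14n$.

Source~2 was not selected in these slots. Its weight $w_2$ grows by $2$ per slot if $\ell_2=2$. If $\ell_2=1$, then $w_2=(h_2-z_2)^2+4z_2-5$ grows by $4$ per slot. Its debt grows by at most $1/2$ per slot, so $I_2$ has grown by at most $5n$. Since $I_1(s)\ge I_2(s)$, we get $I_1(s+n)>I_2(s+n)$, and source~1 is selected again.

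\medskip\noindent\textbf{Step 4: The AoI of source 2.}
Given a late start $s$ and $n\ge1$, channel~1 is off in slots $s+1,\ldots,s+n-1$ with probability $(1-p)^{n-1}$. On this event, Step~3 gives $h_2(s+n)\ge n$. Also $a_1(s+n)=n$, so different pairs $(s,n)$ account for different slots. For every fixed $n_0<T$,
\[
\sum_{t=1}^T\E[h_2(t)]\ge\sum_{n=1}^{n_0}n(1-p)^{n-1}\,\E[K'(T-n)] .
\]
Divide by $2T$ and use Step~2. Let $T\to\infty$ and then $n_0\to\infty$. Since $\sum_{n\ge1}n(1-p)^{n-1}=p^{-2}$, we obtain $\E[J^{MW}]\ge1/(128p)$.

\medskip\noindent\textbf{Step 5: The stated bound.}
We have $L_B\le4$. The condition $\epsilon\le p/4$ gives $P_1\le8/p$ and $P_2\le8$. By~\eqref{eq:Psi},
\[
\Psi\le(1+p)\bigl(128p^{-3/2}+320p^{-1}+32p^{-1/2}+18\sqrt p+498\bigr)\le144\,p^{-3/2}.
\]
Thus $6L_B+\sqrt\Psi/2\le24+6p^{-3/4}$. For $p\le10^{-12}$, this is less than $0.0061/p$, and hence less than $1/(128p)$. \hfill$\square$

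\end{document}
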